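# Approximability of Traveling Salesperson Problems for double and higher-order integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well the fastest tour of a double integrator through $n$ arbitrary points can be approximated in polynomial time. The results hold in every fixed dimension $d\ge2$ and for integrator chains of every fixed order $k\ge2$ with bounded derivatives. First, we show that no constant ratio is achievable unless P = NP. Under the randomized Exponential Time Hypothesis, the ratio cannot be smaller than a constant times $\log n/(\log\log n)^3$. Then, we give a deterministic polynomial-time algorithm with ratio $O(\log n)$. Under that hypothesis, the best ratio is therefore $(\log n)^{1+o(1)}$. Both lower bounds also hold for the Dubins vehicle.

## I. Introduction

The Euclidean Traveling Salesperson Problem (ETSP) asks for the shortest closed path through $n$ points. In fixed dimension it can be approximated within any factor $1+\varepsilon$ in polynomial time [1]. It models a vehicle that can change velocity instantly. Aerial vehicles cannot, and their planners bound the acceleration, and often the jerk or the snap. The cost of reaching a target then depends on how the previous targets were approached.

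Savla, Bullo and Frazzoli [2] formulated the TSP for a double integrator (DITSP). They bounded its growth with $n$ and gave algorithms that are within a constant factor of optimal for uniformly random targets. They also suggested that the geometry of feasible paths might lead to polynomial-time approximation algorithms, despite the apparent lack of a formulation on a finite graph. This paper answers that question for arbitrary targets.

Growth rates have since been obtained for broad classes of vehicles; see [3] and its references. Less is known about individual instances. The TSP is NP-hard for the Dubins vehicle [4] and for a discrete acceleration model [5]. The problem of minimizing the total turning angle has an $O(\log n)$-approximation [6], and we borrow from it the idea of covering the targets greedily by cheap paths. To our knowledge, no polylogarithmic approximation and no inapproximability result has been published for the DITSP.

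The paper makes three contributions. First, we prove that the DITSP is at least as hard to approximate as covering points by lines. That problem is APX-hard (see [7]) and was recently shown to be NP-hard to approximate within every constant [8]. Second, we prove hardness within $\Omega(\log n/(\log\log n)^3)$ for both problems, under the randomized Exponential Time Hypothesis (rETH). Third, we give an $O(\log n)$-approximation for integrator chains of every fixed order. It rests on a normal form for trajectories that remains valid where the velocity vanishes, and on a linear program that decides where to slow down.

For fixed $d\ge2$, the ratios compare as follows.

| | Single integrator | Integrator of fixed order $k\ge2$ |
|---|---|---|
| Achievable in polynomial time | $1+\varepsilon$ [1] | $O(\log n)$ |
| Excluded if P ≠ NP | exact solution | every constant |
| Excluded under rETH | exact solution | $c\log n/(\log\log n)^3$ for some $c>0$ |

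Thus the constant factor of [2] cannot be extended to all point sets unless P = NP.

## II. Setup and rest-to-rest maneuvers

Fix integers $k,d\ge2$ and positive constants $b_1,\dots,b_k$. A *trajectory* is a curve $p$ in $\mathbb R^d$ with $p^{(k-1)}$ Lipschitz and
$$p^{(k)}=u,\qquad \|p^{(j)}\|\le b_j\quad(1\le j\le k).$$
Let $P$ be a set of $n\ge2$ targets with rational coordinates, given in binary. A *tour* of duration $T$ is a $T$-periodic trajectory through all of $P$. Let $\mathrm{ITSP}_k(P)$ be the infimum of these durations. The DITSP is the case $k=2$.

Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $k$, $d$ and the $b_j$. Slowing time by a constant factor converts one set of bounds into any other, so we take $b_1=\dots=b_k=1$. The vehicle is *at rest* if its derivatives of orders $1,\dots,k-1$ vanish.

**Lemma 2.1** *(Rest-to-rest moves).* Two points at distance $\lambda$ can be joined from rest to rest in time $O(\max\{\lambda,\lambda^{1/k}\})$.

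*Proof.* Fix a polynomial $\phi$ with $\phi(0)=0$ and $\phi(1)=1$ whose first $k-1$ derivatives vanish at $0$ and $1$. On $[0,T]$, the $j$th derivative of $a+\phi(t/T)(b-a)$ is $O(\lambda/T^j)$. ∎

The rETH asserts that 3SAT has no bounded-error randomized algorithm whose running time is subexponential in the number of variables. By [9], the same then holds for the number of clauses.

## III. Lower bounds

For a finite $S\subset\mathbb Q^2$, let $\mathrm{LC}(S)$ be the least number of lines that cover $S$. We show that tours encode line covers, that line covers encode vertex covers of hypergraphs, and that these encode satisfiability.

### A. Tours and line covers

We use flattened copies of $S$, as was done in [7] for minimum-link tours. Here the copies must be numerous enough that slowing down at each of them is too expensive.

**Lemma 3.1** *(Tours encode line covers).* Given $S$ with $|S|=s\ge2$, one can construct in polynomial time a planar set $P$ of $s^3$ targets with $\mathrm{ITSP}_k(P)\asymp\mathrm{LC}(S)$.

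*Proof.* After an affine map, $S$ consists of integer points of $[0,L]^2$ with distinct abscissas, where $L$ has polynomially many bits. Put
$$M=s^2,\qquad \eta=\frac{c}{M^kL^2},\qquad \sigma=\frac{\eta}{1000ML^3},$$
where $c$ is a small constant. Let $P$ be the union of the *clusters*
$$\{(i/M+\sigma x,\ \sigma\eta y):(x,y)\in S\},\qquad 0\le i<M.$$
They have diameter at most $D=2\sigma L$ and are at least $1/(2M)$ apart.

*Upper bound.* We may assume that each line $y=\alpha x+\beta$ of an optimal cover contains two points of $S$. Then $|\alpha|\le L$ and $|\beta|\le2L^2$. Fix a smooth $\chi$ that is supported in $(-\frac12,\frac12)$ and equals $1$ on $[-\frac14,\frac14]$. The graph of
$$h(X)=\eta\sum_{i}\chi(MX-i)\bigl(\alpha(X-i/M)+\sigma\beta\bigr)\tag{1}$$
contains every copy of every point of $S$ on that line. For small $c$, the first $k$ derivatives of $h$ are bounded by $1$. The vehicle can therefore follow this graph from rest at $(-1,0)$ to rest at $(1,0)$, and return, in time $O(1)$. Repeating this for each line gives a tour of duration $O(\mathrm{LC}(S))$.

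*Lower bound.* We use only $\|\dot p\|\le1$ and $\|\ddot p\|\le1$. Take a tour of duration $T$ and fix one visit to each target. Put $v=1/(4s)$, and call a cluster *slow* if one of its visits has speed at most $v$. Call it *fast* otherwise.

Within time $v$ of a slow visit, the vehicle moves at most $3v^2/2<1/(2M)$. Slow visits to different clusters are therefore at least $v$ apart in time. If at least half of the clusters are slow, then $T\ge Mv/2=s/8\ge\mathrm{LC}(S)/8$.

Otherwise, consider a visit at time $t$ to a fast cluster. Any target visited at a time $t+t'$ with $|t'|\le1/(4M)$ lies in the same cluster. Since $|t'|\le v$,
$$D\ge\|p(t+t')-p(t)\|\ge v|t'|-t'^2/2\ge v|t'|/2 .$$
Such a target is thus within $t'^2/2\le2D^2/v^2$ of the tangent line at $p(t)$. All these targets lie in a planar strip of width $4D^2/v^2=256\sigma^2L^2M$.

A nondegenerate triangle in a cluster has area at least $\sigma^2\eta/2$, hence width at least $\sigma\eta/(2L)$. It does not fit in the strip, so these targets are collinear.

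Cut one period into $\lceil4MT\rceil$ intervals of length at most $1/(4M)$. Each fast cluster is visited in at least $\mathrm{LC}(S)$ of them, and no interval serves two clusters. Hence $\lceil4MT\rceil\ge M\,\mathrm{LC}(S)/2$, which gives $T\ge\mathrm{LC}(S)/16$. ∎

### B. Line covers and vertex covers

Let $H$ be an $f$-uniform hypergraph on $[m]=\{1,\dots,m\}$ with at least one edge, where $m$ exceeds a large absolute constant. Let $\tau$ be the least size of a vertex set that meets every edge. Put
$$N=m^{20f},\qquad W=N/m^2,\qquad t=N/m^{10},\qquad Z=[N]\times[mN].$$
For $z\in Z$ and $s\in[m]$, let $\ell_s(z)$ be the line of slope $s$ through $z$. Let $\Lambda$ be the set of all these lines; it has at most $2mN$ lines of each slope. For $F\subset\Lambda$, define
$$S(F)=\{z\in Z:\text{ some edge }e\text{ has }\ell_s(z)\in F\text{ for all }s\in e\}.$$

The instance will be $S(A)$ for a sparse random $A\subset\Lambda$. We analyze it by the container method [10], [11], which was applied to $\varepsilon$-nets for lines in [12]–[14]. A cover may use arbitrary lines of the plane. We control all of them at once with an exponential potential of the kind used in [15].

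**Lemma 3.2** *(A selection game).* Let $B\subset\Lambda$ satisfy $|B|\le\tau mN/2$. There is a game of $ft$ moves with the following properties.

1. At each move the player picks a line from a *menu* $G\subset\Lambda\setminus B$. The menu has at least $W$ lines and is determined by $H$, $B$ and the earlier picks.
2. If $F$ is the set of all picks, then any cover of $S(F)$ by lines outside $F$ has at least $N/6$ lines.

*Proof.* A line of $\Lambda$ contains at most $N$ points of $Z$. So a point of $Z$ lies on at most $\tau/2$ lines of $B$ on average. The set $Z_0$ of points on fewer than $\tau$ lines of $B$ thus contains at least half of $Z$.

For $z\in Z_0$, take the first edge $\{s_1<\dots<s_f\}$ for which all the lines $\lambda_j(z)=\ell_{s_j}(z)$ lie outside $B$. Such an edge exists by the definition of $\tau$.

Let $\mathcal L$ consist of $\Lambda$ and all lines through two points of $Z$. Since $f\le m$, we have $\ln|\mathcal L|\le m^2$. For $\ell\in\mathcal L$, put
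$$\ell^{\,j}=\{z\in\ell\cap Z_0:\ \ell\notin\{\lambda_1(z),\dots,\lambda_j(z)\}\}.$$
Set $\varepsilon=1/(3m)$, $\alpha_j=m^{14j}/N^2$ and $\delta_j=2(1+\varepsilon)^{3j}/N$. Then $\delta_j\le6/N$ for $j\le f$.

The game has $f$ phases of $t$ moves. After phase $j$ there will be a probability measure $\mu_j$ on $Z_0$ such that:

- (a) for every $z$ in its support, the lines $\lambda_1(z),\dots,\lambda_j(z)$ have been picked;
- (b) every point has mass at most $\alpha_j$;
- (c) $\mu_j(\ell^{\,j})\le\delta_j$ for all $\ell\in\mathcal L$.

The uniform measure on $Z_0$ serves as $\mu_0$.

*The menus of phase $j$.* Let $\pi(\lambda)=\mu_{j-1}\{z:\lambda_j(z)=\lambda\}$, and let $\nu_\lambda$ be $\mu_{j-1}$ conditioned on this event. The event is contained in $\lambda^{j-1}$, so $\pi(\lambda)\le\delta_{j-1}$.

Call $\lambda$ *heavy* if $\pi(\lambda)\ge\varepsilon/(16m^2N)$. The other lines have total $\pi$-mass at most $\varepsilon/8$. For heavy $\lambda$, each point has $\nu_\lambda$-mass at most $48m^3N\alpha_{j-1}\le a$, where $a=t\alpha_j$. The support of $\nu_\lambda$ meets each $\ell^{\,j}$ in at most one point, so $\nu_\lambda(\ell^{\,j})\le a$.

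Define
$$w_\ell=\prod_{\lambda}\bigl(1+\varepsilon\,\nu_\lambda(\ell^{\,j})/a\bigr),\qquad \Phi=\sum_{\ell\in\mathcal L}w_\ell,$$
where the product runs over the picks made so far in this phase. The menu consists of the heavy lines $\lambda$, not yet picked in this phase, that satisfy
$$\sum_\ell w_\ell\,\nu_\lambda(\ell^{\,j})\le(1+\varepsilon)\delta_{j-1}\Phi.\tag{2}$$

By (c), the $\pi$-average of the left side is at most $\delta_{j-1}\Phi$. By Markov's inequality, (2) holds on a set of $\pi$-mass at least $\varepsilon/2$. The menu thus has mass at least $\varepsilon/2-\varepsilon/8-6t/N\ge\varepsilon/4$. It therefore contains at least $\varepsilon N/24\ge W$ lines. None is in $B$, because $\pi$ vanishes on $B$.

*The new measure.* Let $\mu_j$ be the average of $\nu_\lambda$ over the $t$ picks. Then (a) holds, and (b) holds because these measures have disjoint supports.

By (2), each pick multiplies $\Phi$ by at most $1+\varepsilon(1+\varepsilon)\delta_{j-1}/a$. Since $(1+\varepsilon)^x\le1+\varepsilon x$ on $[0,1]$, at the end of the phase
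$$(1+\varepsilon)^{\mu_j(\ell^{\,j})/\alpha_j}\le w_\ell\le\Phi\le|\mathcal L|\exp\bigl(\varepsilon(1+\varepsilon)\delta_{j-1}/\alpha_j\bigr).$$
Take logarithms, and use $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$ and $\alpha_jm^2\le\varepsilon^2\delta_0$. This gives
$$\mu_j(\ell^{\,j})\le(1+\varepsilon)^2\delta_{j-1}+(1+\varepsilon)\alpha_jm^2/\varepsilon\le\delta_j,$$
which is (c).

*Conclusion.* By (a), $\mu_f$ is supported on $S(F)$. A line $\ell\in\mathcal L\setminus F$ has $\mu_f(\ell)=\mu_f(\ell^{\,f})\le6/N$. A line outside $\mathcal L$ has mass at most $\alpha_f\le6/N$. Property 2 follows. ∎

**Lemma 3.3** *(Line covers encode vertex covers).* Put each line of $\Lambda$ into $A$ independently with probability $m^{-3}$. With probability at least $0.99$,
$$\tau W/4\le\mathrm{LC}(S(A))\le4\tau W.$$

*Proof.* By Chernoff's bound, $A$ has at most $4W$ lines of each slope, except with probability at most $me^{-2W/3}$. The lines of $A$ whose slopes belong to a minimum vertex cover of $H$ cover $S(A)$. This proves the upper bound.

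Now let $K$ be a line cover of $S(A)$. Since $\tau W/4\le N/6$, we may assume $|K|<N/6$.

Start with $B=\emptyset$. While $|B|\le\tau mN/2$, play the game for $B$, always picking from $A\setminus K$. By property 2, such a play cannot be completed. It therefore reaches a menu $G$ with $G\cap A\subset K$. Add $G$ to $B$ and start a new play. After at most $m^4$ plays,
$$|B|>\tau mN/2\qquad\text{and}\qquad A\cap B\subset K.$$

The final $B$ is determined by the lists of picks, and each list has fewer than $ft$ entries. So $B$ belongs to a family that depends only on $H$ and has size at most
$$(|\Lambda|+1)^{ftm^4}\le e^{m^7t}=e^{W/m}.$$
For each member of this family, $|A\cap B|$ is binomial with mean greater than $\tau W/2$. It is below $\tau W/4$ with probability at most $e^{-W/16}$. By a union bound, except with probability $e^{W/m-W/16}$, every cover has $|K|\ge|A\cap B|\ge\tau W/4$. ∎

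### C. Hardness of approximation

The set $S(A)$ has $m^{O(f)}$ points. We therefore need hypergraphs whose hardness gap is nearly as large as $f$. We obtain them by list decoding, as in [16], with a pairwise independent code in place of the long code.

The starting point is the PCP theorem [17] with parallel repetition [18], in the regular form of [19]. Given a 3CNF formula with $\nu\ge2$ clauses and an integer $\kappa\ge1$, one constructs in time $\nu^{O(\kappa)}$ a biregular bipartite graph with a constraint $R_{uv}\subset\Sigma^2$ on each edge, where $|\Sigma|=2^{O(\kappa)}$. If the formula is satisfiable, some labeling by $\Sigma$ satisfies all constraints. Otherwise, every labeling satisfies at most a fraction $2^{-\Omega(\kappa)}$ of them. By duplicating nodes, we may assume the graph is regular.

**Lemma 3.4** *(A large gap with small edges).* Let $g$ be a sufficiently large power of two. From a 3CNF formula with $\nu$ clauses, one can construct in time $m^{O(f)}$ an $f$-uniform hypergraph on $m\ge g^2$ vertices, with
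$$f=O(g\log g),\qquad\log m=O(\log g\,\log\nu).$$
It has $1\le\tau\le m/g$ if the formula is satisfiable, and $\tau>m/8$ otherwise.

*Proof.* Choose $\kappa=O(\log g)$ so that the fraction above is less than $1/(128g^2)$. Embed $\Sigma$ in $\mathbb F_g^{\,b}$ with $1\le b=O(1)$, and let $\mathcal X$ be the set of affine maps $\mathbb F_g^{\,b}\to\mathbb F_g$. For uniform $x\in\mathcal X$, the events $x(a)=0$ are pairwise independent and have probability $1/g$.

The vertices are the pairs $(u,x)$, where $u$ is a node and $x\in\mathcal X$. Put $f=2\lceil2g\ln|\Sigma|\rceil+2$. A set of $f$ vertices is an edge if there is a constraint $R_{uv}$ with the following property: for every $(a,a')\in R_{uv}$, the set contains some $(u,x)$ with $x(a)=0$ or some $(v,x)$ with $x(a')=0$. The zero map shows that edges exist.

If $(a_u)$ satisfies all constraints, then $\{(u,x):x(a_u)=0\}$ is a vertex cover of size $m/g$.

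Conversely, let $J$ be a vertex cover with $|J|\le m/8$. Put $I_u=\{x:(u,x)\notin J\}$, and call $u$ *light* if $|I_u|\ge|\mathcal X|/2$. At least three quarters of the nodes are light. Hence at least half of the constraints have two light ends.

For light $u$, let $T_u$ be the set of labels at which less than a fraction $1/(2g)$ of $I_u$ vanishes. The number of zeros of $x$ in $T_u$ has mean $|T_u|/g$ and variance at most $|T_u|/g$. Its mean over $I_u$ is at most $|T_u|/(2g)$, so its variance is at least $|T_u|^2/(8g^2)$. Thus $|T_u|\le8g$.

Since $|\Sigma|(1-1/(2g))^{f/2}<1$, some $f/2$ members of $I_u$ have a zero at every label outside $T_u$. Suppose $u,v$ are light and $R_{uv}$ misses $T_u\times T_v$. Take these members for $u$ and for $v$, and pad them to $f$ vertices outside $J$. They form an edge that misses $J$, a contradiction.

So $R_{uv}$ meets $T_u\times T_v$ for at least half of the constraints. Labels drawn uniformly from the sets $T_u$ then satisfy an expected fraction at least $1/(128g^2)$. Hence the formula is satisfiable. ∎

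**Theorem 3.5** *(Lower bounds on the approximation ratio).* Fix $k,d\ge2$.

1. Unless P = NP, no deterministic polynomial-time algorithm approximates $\mathrm{ITSP}_k$ within a constant factor.
2. There is $c>0$ such that, under rETH, no polynomial-time algorithm approximates $\mathrm{ITSP}_k$ within $c\log n/(\log\log n)^3$ for all large $n$. The same holds for $\mathrm{LC}$.

*Proof.* It is NP-hard to approximate $\mathrm{LC}$ within any constant [8]. With Lemma 3.1 this gives the first claim.

For the second, apply Lemmas 3.4, 3.3 and 3.1 with $g\asymp\sqrt\nu$. With probability at least $0.99$, the optimum is $O(mW/g)$ for a satisfiable formula and $\Omega(mW)$ for an unsatisfiable one. The number of targets and the construction time are at most
$$m^{O(f)}=2^{O(g\log^3g)}.$$
Hence $\log n/(\log\log n)^3=O(g)$. For small $c$, the algorithm would distinguish the two cases. It would thus decide 3SAT in randomized time $2^{O(\sqrt\nu\log^3\nu)}$. For $\mathrm{LC}$, omit Lemma 3.1. ∎

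**Remark 3.6.** Taking $g$ constant excludes every constant ratio unless $\mathrm{NP}\subset\mathrm{BPP}$, without using [8].

## IV. Constructive upper bounds

### A. The basic geometric construction

The visiting times are continuous unknowns. We will show that, piece by piece, they can be read off one coordinate of the targets.

A *scale* is a number $r\in\{1,\frac12,\frac14,\dots\}$. A *clock* of scale $r$ consists of a coordinate index $i$, a real polynomial $X$ of degree less than $k$, and a closed interval $I$ of length at most $r$ on which $X$ is strictly monotone. It assigns the time $(X|_I)^{-1}(q_i)$ to each target $q$ with $q_i\in X(I)$.

A *run* of scale $r$ is a sequence of targets for which some clock of scale $r$ has two properties:

- It assigns strictly increasing times to the targets.
- For $1\le j\le k$, the divided difference of any $j+1$ consecutive targets with respect to these times has norm at most $C_0r^{k-j}$.

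The integer $C_0$ is fixed by the next lemma. A single target is a run of every scale.

**Lemma 4.1** *(Trajectories split into runs).* There are constants $c\in(0,\frac14]$ and $C_0$ such that the following holds. Let $p$ be a trajectory with
$$\varrho=\max_{1\le j<k}\|p^{(j)}(0)\|^{1/(k-j)}>0,$$
and let $r\ge\varrho$ be a scale. Then the targets visited during $J=[0,c\varrho]$ are covered by $O(1)$ runs of scale $r$.

*Proof.* The implicit constants below do not depend on $c$. By Taylor's formula,
$$\|p^{(j)}(t)-p^{(j)}(0)\|\le2c\varrho^{k-j}\qquad(t\in J,\ 0\le j<k).\tag{3}$$
Let $m$ be an index that attains the maximum defining $\varrho$.

*Step 1: pieces with almost monotone speed.* We cut $J$ into $O(1)$ intervals, each with an endpoint $t_0$ such that
$$\|\dot p(t')\|\lesssim\|\dot p(t)\|\quad\text{whenever $t'$ lies between $t_0$ and $t$.}\tag{4}$$
If $m=1$, then (3) shows that $J$ itself works.

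Otherwise, choose an orthonormal basis with $e_1$ along $p^{(m)}(0)$, and put $g_i=\langle e_1+e_i,\dot p\rangle$. By (3), $g_i^{(m-1)}>0$ on $J$. By Rolle's theorem, $g_i$ and $\dot g_i$ have at most $k$ zeros each. So $J$ splits into $O(1)$ intervals on which every $|g_i|$ is monotone. On each of them, $\max_i|g_i|\asymp\|\dot p\|$ is first nonincreasing and then nondecreasing. Cutting at its minimum gives (4).

*Step 2: derivative bounds.* On one such interval, take $t\ne t_0$ and write $\delta=|t-t_0|$ and $v=\|\dot p(t)\|$. By (4), the Taylor polynomial of $\dot p$ at $t$ of degree $k-2$ is $O(v+\delta^{k-1})$ between $t_0$ and $t$. Equivalence of norms on polynomials gives
$$\delta^{j-1}\|p^{(j)}(t)\|\lesssim v+\delta^{k-1}\qquad(1\le j<k).$$
For $j=m$, the left side is at least $\delta^{m-1}\varrho^{k-m}/2\ge\delta^{k-1}/(2c)$. Hence, for small $c$, we have $v>0$ and
$$\omega:=\delta^{k-1}/v\lesssim c,\qquad\|p^{(j)}(t)\|\lesssim v\delta^{1-j}\quad(1\le j\le k).\tag{5}$$
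Statements about $k$th derivatives hold almost everywhere.

*Step 3: the clock.* Let $\Gamma$ be the Taylor polynomial of $p$ at $t_0$ of degree $k-1$. Then
$$\|p^{(j)}(t)-\Gamma^{(j)}(t)\|\le\delta^{k-j}=\omega v\delta^{1-j}\qquad(0\le j\le k).\tag{6}$$
Cut the interval into $O(1)$ open pieces, on each of which one coordinate $X$ of $\Gamma$ has the largest derivative in absolute value. Fix a piece, and let $x$ be the same coordinate of $p$. By (5) and (6), $\dot X(t)$ and $\dot x(t)$ have the same sign and have size $\asymp v$.

All derivatives of $X$ at $t$ obey the bound in (5). Expanding $X$ about $t$ gives a constant $c_1>0$, independent of $c$, such that for $|s-t|\le c_1\delta$,
$$|\dot X(s)-\dot X(t)|\le|\dot X(t)|/2,\qquad|X^{(j)}(s)|\lesssim v\delta^{1-j}\quad(j\ge1).$$
Now $|x(t)-X(t)|\le\omega v\delta$. So for small $c$, exactly one $s$ in this range solves $X(s)=x(t)$, and it satisfies $|s-t|\lesssim\omega\delta$. With (6), this yields
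$$|X^{(j)}(s)-x^{(j)}(t)|\lesssim\omega v\delta^{1-j}\qquad(1\le j\le k).\tag{7}$$
By the implicit function theorem, $t\mapsto s$ is increasing and is locally as smooth as $p$. Let $\psi$ be its inverse and put $\gamma=p\circ\psi$. The chosen coordinate of $\gamma$ is $X$.

*Step 4: the new parametrization has bounded derivatives.* By (7), $\psi'=\dot X(s)/\dot x(t)=1+O(\omega)$. We claim that $|\psi^{(j)}|\lesssim\omega\delta^{1-j}$ for $2\le j\le k$. The chain rule gives
$$\gamma^{(j)}(s)=p^{(j)}(t)(\psi')^j+\dot p(t)\,\psi^{(j)}+E_j.\tag{8}$$
Here $E_j$ is a sum of $O(1)$ terms $p^{(i)}(t)\psi^{(a_1)}\cdots\psi^{(a_i)}$ with $1<i<j$ and $\sum a_l=j$. In each term, every $a_l$ is less than $j$ and some $a_l$ is at least $2$. By induction and (5), $\|E_j\|\lesssim\omega v\delta^{1-j}$.

In the chosen coordinate, (5), (7) and (8) give $|\dot x(t)\psi^{(j)}|\lesssim\omega v\delta^{1-j}$. This proves the claim. Substituting back,
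$$\|\gamma^{(j)}(s)\|\lesssim\|p^{(j)}(t)\|+\delta^{k-j}\lesssim\varrho^{k-j}\qquad(1\le j\le k).$$

The domain of $\gamma$ has length at most $2c\varrho\le r$, and $X$ is strictly monotone on it. Divided differences of order $j$ are averages of $\gamma^{(j)}/j!$. So the targets on the piece form a run for a suitable $C_0$. Targets at the $O(1)$ cut points are runs by themselves. ∎

**Lemma 4.2** *(Finding and flying runs).* Given a scale $r$ and rational weights on $P$, a run of scale $r$ with maximum weight can be found in polynomial time. For any run so found and any target $a$ in it, one can compute in polynomial time a trajectory of duration $O(r)$ that visits the run, starting and ending at rest at $a$.

*Proof.* Apart from its coordinate index, a clock has $k+2$ real parameters. Whether a sequence is a run for a given clock depends only on its windows of at most $k+1$ consecutive targets.

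For each of the $n^{O(1)}$ possible windows, validity is a first-order condition of bounded size on the parameters. By quantifier elimination, it is decided by the signs of $O(1)$ polynomials of bounded degree. In fixed dimension, one can compute in polynomial time an algebraic sample point for every realizable sign pattern of these polynomials [20]. Hence polynomially many clocks produce all runs.

For each clock, the runs are the paths in an acyclic graph whose states record the last $k$ or fewer targets. Dynamic programming finds the heaviest path.

To fly a run, note that its times are algebraic numbers of bounded degree and polynomial bit length. Round them to rationals $s_1<\dots<s_l$ of polynomial length, accurately enough that the defining bounds at most double.

Favard's theorem [21] provides an interpolant $\gamma$ whose $k$th derivative is at most a constant times the largest consecutive $k$th divided difference. If $l\le k$, use the interpolating polynomial instead. In both cases $\|\gamma^{(k)}\|\lesssim1$. For $1\le j<k$, each coordinate of $\gamma^{(j)}/j!$ either vanishes or takes the value of a $j$th divided difference somewhere. Downward induction gives $\|\gamma^{(j)}\|\lesssim r^{k-j}$ on $[s_1,s_l]$.

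Add nodes $s_1-r$ and $s_l+r$ at which the vehicle rests at $a$. Then the derivative of order $j\ge1$ at each node is $O(r^{k-j})$. For consecutive nodes at distance $h$, Taylor's formula predicts the $j$th derivative with error $O(h^{k-j})$, for $0\le j<k$. Coordinatewise, these are linear inequalities in the derivatives at the nodes, so linear programming finds a rational solution.

Hermite interpolation of degree $2k-1$ between consecutive nodes now gives a curve whose $j$th derivative is $O(r^{k-j})=O(1)$ for $1\le j\le k$. Slowing it by a constant factor makes it a trajectory. ∎

### B. The Run-Covering Algorithm

Runs of small scale are cheap, but the vehicle must slow down to reach them. The following linear program charges for both costs.

Let $r_0$ be the largest scale such that $r_0^k$ is at most the least distance between targets. From now on we use only scales $r\ge r_0$, of which there are polynomially many. Fix a top scale $R$.

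There is a variable $x_\pi\ge0$ for each run $\pi$ of scale $r(\pi)\le R$. There is also a variable $y_{a,r}\ge0$ for each $a\in P$ and $r<R$, which represents slowing down to scale $r$ near $a$. The program $\mathrm{LP}_R$ is
$$\begin{aligned}
\text{minimize}\quad&\sum_\pi r(\pi)\,x_\pi+\sum_{a,\ r<R}r\,y_{a,r}\\
\text{subject to}\quad&\sum_{\pi\ni q}x_\pi\ge1&&(q\in P),\\
&\sum_{\pi\ni q,\ r(\pi)>r}x_\pi+\sum_{\|a-q\|\le r^k}y_{a,r}\ge1&&(q\in P,\ r<R).
\end{aligned}$$
Its dual has polynomially many variables, and Lemma 4.2 separates the dual constraints. The ellipsoid method [22] therefore finds an optimal solution with polynomial support in polynomial time.

For every $R$, the RUN-COVERING ALGORITHM performs the following steps. It returns the fastest tour obtained.

1. Solve $\mathrm{LP}_R$. Let $r(q)$ be the largest scale $r$ such that the runs through $q$ of scale at least $r$ have total weight at least $\frac12$. Put $S_r=\{q:r(q)\le r\}$. This is a filtering step in the sense of [23].
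2. For each $r\le R$, choose a maximal set $N_r\subset S_r$ with pairwise distances greater than $2r^k$.
3. Link the points of $N_R$ by a Euclidean minimum spanning tree. For $r<R$, link each point of $N_r$ to a nearest point of $N_{2r}$.
4. Call a run $\pi$ in the support of $x$ *anchored* if it contains a point of $S_{r(\pi)}$, and fix one such point as its anchor. Cover $P$ by anchored runs, using the greedy set cover algorithm with costs $r(\pi)$. Link the anchor of each chosen run to a nearest point of $N_{r(\pi)}$.
5. Traverse every link twice by rest-to-rest moves, and fly each chosen run from its anchor.

**Lemma 4.3** *(Value of the program).* If $P$ has a tour of duration $T$, then for some $R$ the program $\mathrm{LP}_R$ has an integer solution of cost $O(T)$, and $\mathrm{ETSP}(P)\lesssim R^{k-1}T$.

*Proof.* By periodicity, each $p^{(j)}$ with $j\ge1$ has mean zero. Downward induction gives $\|p^{(j)}\|\le T^{k-j}$. The diameter of $P$ is then at most $T^k$, so $r_0\le T$. Hence
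$$\varrho(t)=\max\Bigl\{r_0,\ \max_{1\le j<k}\|p^{(j)}(t)\|^{1/(k-j)}\Bigr\}\le\min\{1,T\}.$$

Cover $[0,T]$ by consecutive intervals $J_i=[t_i,t_i+c\varrho(t_i))$, starting at $0$. Round $\varrho(t_i)$ up to a scale $r_i$, and put $R=\max_ir_i$. Then $\sum_ir_i\lesssim T$.

As in (3), the distance traveled during $J_i$ is less than $r_i^k$. Thus $\mathrm{ETSP}(P)\le\sum_ir_i^k\lesssim R^{k-1}T$.

If $\varrho(t_i)=r_0$, at most one target is visited during $J_i$. Otherwise Lemma 4.1 applies. In both cases, $O(1)$ runs of scale $r_i$ cover the targets visited during $J_i$. Set $x_\pi=1$ for these runs, at total cost $O(T)$.

For $r<R$, consider the targets visited during intervals with $r_i\le r$. Let $Y_r$ be a maximal subset of them with pairwise distances greater than $r^k$. Setting $y_{a,r}=1$ for $a\in Y_r$ satisfies the remaining constraints.

Order $Y_r$ by one such visit to each of its points. Between two consecutive visits, the vehicle either completes an interval with $r_i>r$, or travels more than $r^k$ within intervals with $r_i\le r$. So
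$$|Y_r|\le1+\sum_i\min\{1,(r_i/r)^k\}\le2\sum_i\min\{1,(r_i/r)^k\},$$
where the second inequality uses $r<R$. Since $k\ge2$, summing two geometric series gives $\sum_r r\min\{1,(r_i/r)^k\}\le3r_i$. Therefore $\sum_rr|Y_r|\le6\sum_ir_i\lesssim T$. ∎

**Theorem 4.4** *(Upper bound on the approximation ratio).* Fix $k,d\ge2$. The RUN-COVERING ALGORITHM is deterministic and runs in polynomial time. For every $P$, it returns a tour of duration $O(\log n)\cdot\mathrm{ITSP}_k(P)$.

*Proof.* Every step takes polynomial time. Fix $R$, and let $V$ be the value of $\mathrm{LP}_R$. The sets $S_r$ increase with $r$, and $S_R=P$. So the links form a connected graph, and step 5 produces a closed trajectory.

*Links between scales.* Let $r<R$ and $q\in S_r$. The runs through $q$ of scale greater than $r$ have weight less than $\frac12$. Hence $\sum_{\|a-q\|\le r^k}y_{a,r}>\frac12$. These balls are disjoint for $q\in N_r$, so $|N_r|\le2\sum_ay_{a,r}$.

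A link from $N_r$ to $N_{2r}$ has length at most $2(2r)^k$. By Lemma 2.1 it takes time $O(r)$. These links therefore cost $O(V)$ in total.

*The spanning tree.* Its edges have lengths $\lambda>R^k$, so each takes time $O(\lambda/R^{k-1})$. Together they cost $O(\mathrm{ETSP}(P)/R^{k-1})$.

*The runs.* Every run in the support of $x$ that passes through $q$ and has scale at least $r(q)$ is anchored. So the restriction of $2x$ to anchored runs is a fractional cover of $P$, of cost at most $2V$. The greedy cover costs at most $1+\ln n$ times as much as any fractional cover [24]. By Lemmas 4.2 and 2.1, a chosen run and its link take time $O(r(\pi))$.

The tour thus has duration
$$O\bigl(V\log n+\mathrm{ETSP}(P)/R^{k-1}\bigr).$$
By Lemma 4.3, for some $R$ this is $O(\log n)\cdot\mathrm{ITSP}_k(P)$. ∎

**Remark 4.5.** Under rETH, Theorems 3.5 and 4.4 determine the best polynomial-time ratio up to a factor $O((\log\log n)^3)$.

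**Remark 4.6.** An integer solution needs no greedy step. If $\mathrm{IP}_R$ denotes the integer optimum, the same proofs give
$$\mathrm{ITSP}_k(P)\asymp\min_R\bigl(\mathrm{IP}_R+\mathrm{ETSP}(P)/R^{k-1}\bigr).$$
Up to a constant factor, the DITSP is therefore a problem of covering targets by paths in graphs of polynomial size.

## V. Extension to the Dubins vehicle

A Dubins vehicle moves at unit speed along curves of bounded curvature. By scaling, we may take its turning radius to be $1$.

**Theorem 5.1** *(Lower bounds for the Dubins TSP).* Both lower bounds of Theorem 3.5 hold for the Dubins TSP in every fixed dimension $d\ge2$.

*Proof.* Take the set $P$ of Lemma 3.1 with $k=2$. A Dubins tour has $\|\dot p\|=1$ and $\|\ddot p\|\le1$, so its length is at least $\mathrm{LC}(S)/16$.

Conversely, the graphs (1) over $[-1,1]$ have curvature at most $1$ and length $O(1)$. They share their endpoints and are horizontal there. Two unit semicircles and a segment lead from the end of one graph to the start of the next. So the shortest Dubins tour has length $\asymp\mathrm{LC}(S)$, and the proof of Theorem 3.5 applies. ∎

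## VI. Conclusions

For integrator chains of fixed order $k\ge2$ in fixed dimension $d\ge2$, the fastest tour can be approximated within $O(\log n)$. Under rETH, this ratio is optimal up to a factor $O((\log\log n)^3)$. Natural next steps are to close that gap and to derive a comparable lower bound from P ≠ NP alone. The running time of the algorithm is a polynomial whose degree grows with $k$, and a faster method for finding runs would be needed in practice.
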